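# Optimal Ultimate Bounds and a Noise Threshold in Geometric Tracking of Partially Known Trajectories by a Multi-rotor UAV

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how accurately a thrust-limited multi-rotor unmanned aerial vehicle (UAV) can follow a trajectory of which only the position and heading are measured. The trajectory has known bounds on its snap, heading rate and heading acceleration, but not on its speed. It requires an upward thrust component bounded away from zero and leaves a fraction $\mu$ of the maximum thrust unused. Its position is measured with error at most $\delta$.

We design a geometric controller that does not know $\delta$, keeps the thrust positive and within its limit, and keeps the moment below a bound depending on $\mu$. With exact measurements, the tracking errors converge to zero from every initial state. With noise, the ultimate position error in normalized units is $O(\delta+\delta^{3/2}/\mu)$ for $\delta\le c_0\mu$, where $c_0$ is a constant, and $O(\delta/\mu^{3/2})$ otherwise. For small $\mu$, no deterministic causal controller improves on these orders when $\delta\le c_0\mu$ or $\delta\ge64\mu$, even with unlimited moments. The best ultimate bound therefore rises from order $\mu^{1/2}$ to order $\mu^{-1/2}$ while the noise grows by only a constant factor.

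## 1 Introduction

A multi-rotor UAV following a non-cooperative target can usually measure the target's position and heading. Geometric controllers [2], however, also use four derivatives of that position and two of the heading. Estimating these derivatives amplifies noise, and a vehicle near its thrust limit has little authority with which to correct the resulting errors.

High-gain estimation was applied to this problem in [3]. Kumar, Roy and Sujit [1] gave a geometric solution with positive, saturated thrust. Their main theorem shows that the errors are uniformly ultimately bounded. It assumes exact measurements, restricts the initial attitude error, and has a gain condition that depends on the initial state. For fixed gains, its ultimate bound is positive.

When the reference derivatives are supplied, global tracking with bounded thrust and moment is known [4]. Practical tracking through free fall is known when the thrust has no ceiling [5]. Exact differentiators recover derivatives with optimal noise sensitivity [6, 7], so one expects that feeding them to such a controller removes the error in the noise-free case. These results do not determine the error when noise and the thrust limit act together.

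The closest result of that kind known to us is in pursuit theory. Rote [8] showed that a planar evader, located only up to a bounded error, can gain a distance of order $t^{1/3}$ on an equally fast pursuer. Klein and Suri [9] treat relative errors. Both works concern speed-limited points without inertia.

Our contributions are the following.

- We strengthen the main theorem of [1] to a global result with a priori bounds on both inputs and zero ultimate error for exact measurements. We need no bound on the reference speed. Unlike [1], our filters use upper bounds on the snap and the heading derivatives.
- We bound the ultimate error at every noise level and for arbitrarily small thrust margins, using one controller that is not told the noise level (Theorem 2).
- For small margins, we prove matching lower bounds at all noise levels outside a window of constant ratio (Theorem 3). Across this window the best ultimate bound grows by a factor of order $1/\mu$. To our knowledge, these orders and this threshold are new.

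The threshold has a simple interpretation. Noise $\delta$ leaves the required thrust direction uncertain by an angle of order $\sqrt\delta$. A misalignment of that size wastes a fraction of order $\delta$ of the thrust, and close tracking is possible only while the margin covers this waste.

Section 2 states the problem and Section 3 gives the controller. Section 4 contains the upper and lower bounds, and Section 5 concludes.

## 2 Problem Formulation and Preliminaries

### 2.1 Notations

We write $\mathbb B$ for the closed unit ball, $\hat a$ for the cross-product matrix of $a$, $s_+=\max(s,0)$, and $\operatorname{sat}(a)=a/\max(1,\|a\|)$. A condition on a highest derivative holds almost everywhere (a.e.), the preceding derivative being locally absolutely continuous.

A family of closed-loop runs is *bounded* if the initial states lie in a bounded set and the reference signals are bounded on each finite time interval, uniformly over the family. A statement holds *eventually* if it holds for all $t\ge T$, with one $T$ for the whole family. An eventual bound is thus a uniform ultimate bound.

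### 2.2 Multi-rotor Dynamics

We use the model of [1], with $e_3=[0,0,1]^T$ pointing down:

$$\dot x=v,\qquad m\dot v=mge_3-fRe_3,\qquad \dot R=R\hat\Omega,\qquad J\dot\Omega=-\Omega\times J\Omega+M. \tag{1}$$

Here $R\in SO(3)$, $J=J^T>0$, and $0\le f\le\bar f=m\bar u$ with $\bar u>g$. The thrust per unit mass needed to fly a curve $z$ is

$$u[z]=ge_3-\ddot z.$$

### 2.3 Control Objective

The controller receives the relative position $x_d-x$, a heading angle $\psi_d\in\mathbb R$, and the exact values of $R$ and $\Omega$. The signals $x_d,\psi_d$ are measurable and locally bounded. They are measurements of a true position $r$ and heading $\varphi$, which the vehicle should track.

Fix $\underline u\in(0,g/2]$ and a margin $\mu$ with

$$0<\mu\le\min(\underline u/\bar u,\ 1-g/\bar u). \tag{2}$$

For $0\le s\le1$, define the convex sets

$$\mathcal U_s=\{u:\ \|u\|\le(1-s\mu)\bar u,\ \ e_3^Tu\ge(1+s)\underline u\}.$$

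Let $h_4,h_5,h_6>0$ be known. Let $\mathcal R$ be the class of curves with $u[r]\in\mathcal U_1$ and $\|r^{(4)}\|\le h_4$.

**Assumption 1.** In each run, $r\in\mathcal R$, $|\dot\varphi|\le h_5$ and $|\ddot\varphi|\le h_6$. Eventually, $\|x_d-r\|\le\delta$ and $|\psi_d-\varphi|\le\delta_\psi$. The controller does not know $\delta$ or $\delta_\psi$.

From now on, length is measured in units of $\bar u^2/h_4$ and time in units of $(\bar u/h_4)^{1/2}$, so that $\bar u=h_4=1$. The letters $C,c$ denote positive constants that depend only on $g$ and $\underline u$ in these units. Each $\mathcal U_s$ contains $ge_3$ and has diameter at most 2, and

$$\mathcal U_s+s'\mu\mathbb B\subset\mathcal U_{s-s'}\qquad(0\le s'\le s). \tag{3}$$

Every $r\in\mathcal R$ has $\|\ddot r\|\le2$. Taylor's formula for $u[r]$ with step 2 also gives $\|r^{(3)}\|\le2$.

## 3 Control Design

A chain of filters turns the measurements into a command $(x_c,\psi_c)$ that respects the thrust limit and has known derivatives. An attitude controller then tracks the corresponding rotation. Each adaptive filter has its own time scale $\tau$. Unless stated otherwise, $\tau(0)=1$ and all other filter states start at zero.

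### 3.1 Self-tuning Filter

For $n\in\{1,2,4\}$, define the positive definite matrix

$$P=\int_0^\infty(1+s)^{-2n}\phi(s)\phi(s)^T\,ds,\qquad \phi_i(s)=\frac{(-s)^i}{i!}\quad(0\le i<n).$$

Let $l=(l_0,\dots,l_{n-1})^T$ be the first column of $P^{-1}$. Given $h>0$ and an input $q$, the output $w=\mathcal F_n[h]q$ is defined by

$$\begin{aligned}
\nu&=\frac{q-p_0}{\kappa h\tau^n},\qquad \dot\tau=\kappa(\|\nu\|-1)_+-\kappa^{-1}\tanh\tau,\\
\dot p_i&=p_{i+1}+l_i\kappa h\tau^{n-1-i}\operatorname{sat}(\nu)\qquad(0\le i<n,\ p_n=0),\\
w^{(n)}&=-\sum_{i<n}l_{n-1-i}\,\tau^{i-n}\,(w^{(i)}-p_i).
\end{aligned} \tag{4}$$

The constant $\kappa$ and the constants $C_n$ below depend only on $n$ and come from Lemma 1. This filter combines dynamic gain scaling [10] with a Gramian construction in the spirit of Korobov [11]. Its accuracy orders are those of Levant's differentiator [6].

### 3.2 Thrust Buffer

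As in internal model control [12], we add the command to the measured error and filter the result:

$$y=x_d-x+x_c,\qquad x_1=\mathcal F_4[1]y,\qquad u_1=u[x_1],\qquad \mathbf n=\operatorname{sat}(u_1/\underline u). \tag{5}$$

Noise can push $\|u_1\|$ above the thrust limit. We store the excess in a scalar buffer and repay it later:

$$\dot b=\|u_1\|-\ell,\qquad \ell=1-\tfrac78\mu,\qquad x_2=x_1+\int_0^tb\,\mathbf n\,ds. \tag{6}$$

The integrator for $b$ is limited: $\dot b=0$ whenever (6) would take $b$ out of $[0,\mu^{3/4}]$.

### 3.3 Estimate of the Velocity

Let $\Pi$ be the nearest-point projection onto $\mathcal A=ge_3-\mathcal U_{1/2}$. Define

$$\dot p=v_e+\frac{2(x_2-p)}{\tau},\qquad \dot v_e=\Pi\Big(\frac{x_2-p}{\tau^2}\Big),\qquad \dot\tau=\Big(\frac{\|x_2-p\|}{\tau^2}-4\Big)_+-\frac{\mu\tanh\tau}{4000}. \tag{7}$$

### 3.4 Position Command

A correction with small acceleration removes the drift of $x_e=\int_0^tv_e\,ds$:

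$$x_3=x_e+\mathcal F_2[h'](y-x_e),\qquad h'=\frac{\mu}{4C_2}. \tag{8}$$

We then smooth $x_3$ and restore the part removed by the smoothing. Let $G_a=(1+a\,d/dt)^{-2}$, and put $\gamma=\mu/16$, $\tau_0^2=\mu/(24C_4)$ and $\sigma=\tau_0^2/\sqrt\mu$. Set

$$x_4=(1+\gamma)G_{\gamma\sigma}x_3-\gamma G_{(1+\gamma)\sigma}x_3,\qquad x_c=x_4+\mathcal F_4[3](x_3-x_4), \tag{9}$$

with $\tau(0)=\tau_0$ in the last filter.

### 3.5 Desired Attitude Construction

The heading command is

$$\psi_1=\mathcal F_1[h_5]\psi_d,\qquad \psi_c=\mathcal F_2[h_6]\psi_1, \tag{10}$$

with $\tau(0)=2C_1h_5/h_6$ in the second filter. Following [1, 2], let $\mathsf R(u,\psi)=[y_B\times z_B,\ y_B,\ z_B]$, where

$$z_B=\frac u{\|u\|},\qquad y_B=\frac{z_B\times x_\psi}{\|z_B\times x_\psi\|},\qquad x_\psi=[\cos\psi,\sin\psi,0]^T.$$

On $\mathcal U_0$ we have $e_3^Tz_B\ge\underline u$, so $\mathsf R$ is smooth there. We take

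$$f=m\|u[x_c]\|,\qquad R_c=\mathsf R(u[x_c],\psi_c),\qquad \hat\Omega_c=R_c^T\dot R_c. \tag{11}$$

Both $\Omega_c$ and $\dot\Omega_c$ are explicit functions of the filter states.

### 3.6 Attitude Tracking Controller

Let $\bar\Omega=R^TR_c\Omega_c$ and $e_\Omega=\Omega-\bar\Omega$. Let $(e_0,e_R)$ be a unit quaternion of $R_c^TR$ with $e_0(0)\ge0$. It is continued continuously, except that its sign is reversed whenever $e_0$ reaches $-1/2$. This is the hysteresis of Mayhew, Sanfelice and Teel [13]. For any $k_R,k_\Omega>0$, set

$$M=-k_Re_R-k_\Omega\operatorname{sat}(e_\Omega)+JR^TR_c\dot\Omega_c+\bar\Omega\times J\bar\Omega. \tag{12}$$

## 4 Theoretical Analysis

### 4.1 Position and Attitude Error Systems

By (1) and (11), the offset $d=x-x_c$ satisfies

$$\ddot d=\frac fm(R_c-R)e_3,\qquad y=x_d-d. \tag{13}$$

Between sign reversals,

$$\dot e_0=-\tfrac12e_R^Te_\Omega,\qquad \dot e_R=\tfrac12(e_0I+\hat e_R)e_\Omega,\qquad J\dot e_\Omega=\Sigma e_\Omega-k_Re_R-k_\Omega\operatorname{sat}(e_\Omega), \tag{14}$$

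where $\Sigma=\widehat{J\Omega}-\hat{\bar\Omega}J-J\hat{\bar\Omega}$ is skew-symmetric.

### 4.2 Stability Analysis

The four lemmas below are proved in Appendix B. In their eventual statements, the filter inputs are bounded on finite intervals uniformly over the family. The comparison curves may depend on the run.

**Lemma 1.** There are $\kappa$ and $C_n$, depending only on $n$, for which (4) has the following properties.

(a) For every input, $\|w^{(n)}\|\le C_nh$. The states are bounded on every finite interval on which $q$ is bounded.

(b) Let $\delta>0$. If eventually $\|z^{(n)}\|\le h$ and $\|q-z\|\le\delta$, then eventually $\|w^{(i)}-z^{(i)}\|\le C_nh^{i/n}\delta^{1-i/n}$ for $i<n$.

(c) If these hypotheses hold from $t=0$, with $\delta=h\tau(0)^n$ and $z^{(i)}(0)=0$ for $i<n$, then the conclusion holds from $t=0$.

**Lemma 2.** There is $c_0\in(0,1]$, depending only on $g$ and $\underline u$, with the following property. If $0<\delta\le c_0\mu$ and eventually $\|y-z\|\le2\delta$ for some $z\in\mathcal R$, then eventually

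$$u[x_2]\in\mathcal U_{3/4},\qquad \|\dot x_2-\dot z\|\le C\delta^{3/4}.$$

**Lemma 3.** The states of (7) are bounded on every finite interval on which $x_2$ is bounded. Let $\epsilon>0$, and suppose that eventually

$$x_2=z+\eta_1+\eta_2,\qquad u[z]\in\mathcal U_{3/4},\qquad \|\eta_1\|\le\sqrt\mu\,\epsilon^2,\qquad \|\dot\eta_2\|\le\sqrt\mu\,\epsilon.$$

Then eventually $\|v_e-\dot z\|\le C\epsilon$.

**Lemma 4.** For all measurements, and as long as the solution exists,

$$u[x_c]\in\mathcal U_0,\quad \|x_c^{(3)}\|\le C\mu^{-3/2},\quad \|x_c^{(4)}\|\le C\mu^{-3},\quad |\dot\psi_c|\le Ch_5,\quad |\ddot\psi_c|\le Ch_6.$$

We first treat the attitude loop.

**Theorem 1** (adapted from [13]). If $\Omega_c$ is bounded, there are finitely many sign reversals, and

$$\|R-R_c\|+\|\Omega-\Omega_c\|\le Be^{-t/B}.$$

Here $B$ depends only on $J$, the gains, and bounds on $\Omega(0)$ and $\Omega_c$.

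*Proof.* Let $V_1=\frac12e_\Omega^TJe_\Omega+2k_R(1-e_0)$. By (14), $\dot V_1=-k_\Omega e_\Omega^T\operatorname{sat}(e_\Omega)$, and each reversal lowers $V_1$ by $2k_R$. Hence there are finitely many reversals, and $e_\Omega$ and $\Sigma$ are bounded. For some $B_1$ it follows that

$$\dot V_1\le-\|e_\Omega\|^2/B_1,\qquad \tfrac d{dt}(e_R^TJe_\Omega)\le-\tfrac12k_R\|e_R\|^2+B_1\|e_\Omega\|^2.$$

Since $e_0\ge-\frac12$, we have $\frac12\|e_R\|^2\le1-e_0\le2\|e_R\|^2$. For small $\epsilon>0$, the function $V_1+\epsilon e_R^TJe_\Omega$ is therefore equivalent to $\|e_R\|^2+\|e_\Omega\|^2$. It decays exponentially between reversals and does not increase at them. The claim follows from $\|R-R_c\|=2\|e_R\|$ and $\Omega-\Omega_c=e_\Omega+(R^TR_c-I)\Omega_c$. ∎

For the main result, let $R_r=\mathsf R(u[r],\varphi)$ and $\hat\Omega_r=R_r^T\dot R_r$ describe the attitude of the true trajectory. Define

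$$E(\delta)=\begin{cases}\delta+\delta^{3/2}/\mu,&\delta\le c_0\mu,\\ \delta/\mu^{3/2},&\delta>c_0\mu.\end{cases} \tag{15}$$

**Theorem 2.** Let (2) hold, and apply the controller (4)–(12) to (1).

(a) For every initial state and all measurable, locally bounded $x_d,\psi_d$, there is a unique solution on $[0,\infty)$. It satisfies

$$m\underline u\le f\le\bar f,\qquad \|M\|\le k_R+k_\Omega+C\|J\|(\mu^{-3}+h_5^2+h_6).$$

(b) For every bounded family satisfying Assumption 1 with $\delta,\delta_\psi>0$, eventually

$$\|x-r\|\le C\,E(\delta), \tag{16}$$

$$\|v-\dot r\|\le C'\delta^{3/4},\quad \|R-R_r\|\le C'(\delta^{1/2}+\delta_\psi),\quad \|\Omega-\Omega_r\|\le C'(\delta^{1/4}+\delta_\psi^{1/2}). \tag{17}$$

The constant $C'$ depends only on $g,\underline u,\mu,h_5,h_6$.

(c) If Assumption 1 holds with $\delta=\delta_\psi=0$, all four errors converge to zero, uniformly over bounded families.

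*Proof.* Part (c) follows from (b) by letting $\delta,\delta_\psi\to0$. We prove (a) and (b) in five steps.

**Step 1: existence and input bounds.** The vector fields are locally Lipschitz in the state while the scales are positive. The limited integrator is causal, and two of its outputs differ by at most the integral of the absolute difference of the inputs. Picard iteration therefore gives a unique local solution.

Lemma 4 gives the thrust bounds, together with

$$\|\Omega_c\|^2+\|\dot\Omega_c\|\le C(\mu^{-3}+h_5^2+h_6).$$

The moment bound follows from (12).

On a finite interval, $x$ and $x_c$ are bounded because their accelerations are, so $y$ is bounded. Lemmas 1(a) and 3 then bound the filter states in turn, and Theorem 1 bounds $\Omega$ and the number of reversals. Each scale satisfies $\dot\tau\ge-\tau$, so it stays away from zero on that interval. The solution therefore extends to $[0,\infty)$. These finite-time bounds are uniform over a bounded family.

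**Step 2: the attitude transient.** By (13) and Theorem 1, $\ddot d$ decays exponentially. Thus, for constant vectors $d_0,d_1$,

$$d=d_0+d_1t+\tilde d,\qquad \tilde d(t)=\int_t^\infty(s-t)\,\ddot d(s)\,ds,$$

where $\tilde d$ and $\dot{\tilde d}$ tend to zero uniformly. Put $z=r-d_0-d_1t$. Then $z\in\mathcal R$, and

$$y-z=x_d-r-\tilde d,\qquad x-r=x_c-z+\tilde d. \tag{18}$$

Hence eventually $\|y-z\|\le2\delta$, and it suffices to estimate $x_c-z$.

**Step 3: the velocity estimate.** We show that eventually $\|v_e-\dot z\|\le\epsilon$, where

$$\epsilon=\begin{cases}C\delta^{3/4},&\delta\le c_0\mu,\\ C\mu^{-1/4}\delta^{1/2},&\delta>c_0\mu.\end{cases} \tag{19}$$

Suppose $\delta\le c_0\mu$. By Lemma 2, we may apply Lemma 3 with $x_2$ itself as the comparison curve and $\eta_1=\eta_2=0$. Thus $v_e-\dot x_2\to0$ uniformly, and the second bound of Lemma 2 gives (19).

Suppose $\delta>c_0\mu$. Put $\eta_1=x_1-z$ and $\eta_2=\int_0^tb\,\mathbf n\,ds$. Eventually $\|\eta_1\|\le2C_4\delta$, by Lemma 1(b). Also,

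$$\|\dot\eta_2\|\le\mu^{3/4}\le c_0^{-1/2}\mu^{1/4}\delta^{1/2}.$$

Lemma 3 again gives (19).

**Step 4: the position error.** The curve $\varrho=z-x_e$ is eventually $\epsilon$-Lipschitz. With $L=2\epsilon/h'$, its average $\bar\varrho(t)=L^{-1}\int_t^{t+L}\varrho\,ds$ eventually satisfies

$$\|\ddot{\bar\varrho}\|\le h',\qquad \|\bar\varrho-\varrho\|\le\epsilon^2/h'.$$

Apply Lemma 1(b) to (8) with comparison curve $\bar\varrho$. Eventually,

$$\|x_3-z\|\le C(\delta+\epsilon^2/\mu)\le CE(\delta). \tag{20}$$

Extend $x_3$ by zero to negative times, and extend $z$ by its cubic Taylor polynomial at 0. By (9), $x_4=K*x_3$, where the kernel $K$ decays exponentially and $\int|K|\le1+2\gamma<2$. The curve $z$ is uniformly bounded on finite intervals, because it has bounded acceleration and is eventually close to $y$. The contribution of any fixed past to $K*(x_3-z)$ therefore vanishes uniformly. By (20), eventually $\|K*(x_3-z)\|\le CE(\delta)$.

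The curve $\tilde z=z-K*z$ has $\|\tilde z^{(4)}\|\le3$, and

$$(x_3-x_4)-\tilde z=(x_3-z)-K*(x_3-z).$$

By Lemma 1(b), the output $w=\mathcal F_4[3](x_3-x_4)$ is eventually within $CE(\delta)$ of $\tilde z$. Since

$$x_c-z=K*(x_3-z)+(w-\tilde z),$$

the bound (16) follows from (18).

**Step 5: the remaining errors.** Let $e=x_c-z$. Eventually $\|e\|\le C'\delta$, and $\|e^{(4)}\|\le C'$ by Lemma 4. Inequality (A5) gives $\|e^{(i)}\|\le C'\delta^{1-i/4}$. Two applications of Lemma 1(b) to (10) give $|\psi_c-\varphi|\le C\delta_\psi$ and $|\dot\psi_c-\dot\varphi|\le C'\delta_\psi^{1/2}$.

The map $\mathsf R$ and its first derivatives are bounded and Lipschitz on $\mathcal U_0\times\mathbb R$. With $\Delta=\|\ddot e\|+|\psi_c-\varphi|$, this yields

$$\|R_c-R_r\|\le C\Delta,\qquad \|\Omega_c-\Omega_r\|\le C'\big(\|e^{(3)}\|+|\dot\psi_c-\dot\varphi|+\min(1,\Delta)\big).$$

Now (17) follows from $\min(1,\Delta)\le\sqrt\Delta$, Theorem 1 and (18). ∎

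**Remark 1.** The condition in [1] that guarantees a desired attitude requires $\|\ddot x_d\|\le h_2<g$. Take $\underline u=(g-h_2)/2$, any $\bar f>m(g+h_2)$, and a small enough $\mu$. The references of [1] then satisfy Assumption 1 with $r=x_d$ and $\varphi=\psi_d$. For them, Theorem 2(c) replaces ultimate boundedness by global convergence.

**Remark 2.** The conclusion of [1] asks about unbounded derivatives and disturbances. Suppose only that $u[x_d]\in\mathcal U_1$, and extend $x_d$ to negative times at constant velocity. By (A4) with $T=2$, it lies within distance 1 of a curve in $\mathcal R$. In physical units, the ultimate position error is then at most $C\mu^{-3/2}\bar u^2/h_4$, which is arbitrarily small for a large design value of $h_4$.

If an external force $m\ddot\chi(t)$ acts, then $x-\chi$ obeys (1). Position enters the controller only through $x_d-x$, so (16) holds with $r-\chi\in\mathcal R$ in place of $r\in\mathcal R$.

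### 4.3 Optimality of the Ultimate Bound

A *causal controller* is any deterministic rule that produces a solution of (1) on $[0,\infty)$ with $0\le f\le\bar f$. Its state and thrust up to time $t$ must depend only on the initial state and on $(x_d,\psi_d)$ up to time $t$. It may know $\delta$ and the exact vehicle state, and it may use arbitrary moments.

**Theorem 3.** There is $\mu_0>0$, depending only on $g$ and $\underline u$, such that the following holds for $\mu\le\mu_0$ and $\delta>0$. For every causal controller and every initial state, there are $r\in\mathcal R$ and $x_d$ with $\|x_d-r\|\le\delta$ at all times for which, with $\psi_d=0$,

$$\limsup_{t\to\infty}\|x-r\|\ge\begin{cases}c\,(\delta+\delta^{3/2}/\mu),&\delta<64\mu,\\ c\,\delta/\mu^{3/2},&\delta\ge64\mu.\end{cases}$$

*Proof.* Write $u=fRe_3/m$, so that $\|u\|\le1$. Steps 1 and 2 together give the first case, and Step 3 gives the second.

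**Step 1: the bound $\delta$.** The measurement $x_d=0$ is consistent with both $r=\delta e_3$ and $r=-\delta e_3$. For one of them, $\limsup\|x-r\|\ge\delta$.

**Step 2: a hidden climb.** Let $\delta<64\mu$, and put

$$T=\delta^{1/4},\qquad \alpha=\frac{T^2}6,\qquad B=\frac{\alpha^2T^2}{100\mu}=\frac{\delta^{3/2}}{3600\mu}.$$

Call $(1-\mu-\alpha)e_3$ the base thrust. It lies in $\mathcal U_1$ for small $\mu_0$. Take any history that ends at $t_0$ with constant base thrust. We extend it so that $\|x-r\|>B$ at some time $t\ge t_0$.

First continue at base thrust, calling this curve $r_0$, with $x_d=r_0$. If the error ever exceeds $B$, we are done. Otherwise $e_3^T(x-r_0)$ is bounded, so there is $t_1\ge t_0+T$ at which $e_3^T(v-\dot r_0)\ge-\alpha T/4$.

Let $r$ raise its thrust to $(1-\mu)e_3$ during $[t_1-T,t_1]$ along the ramp $\alpha(3s^2-2s^3)$, where $s=(t-t_1+T)/T$, and then hold it. Its snap is at most $6\alpha/T^2=1$. Up to time $t_1$ we have $\|r-r_0\|\le\alpha T^2/2\le\delta$. We may therefore keep $x_d=r_0$ through $t_1$ and set $x_d=r$ afterwards.

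The vehicle state at $t_1$ is unchanged. Hence $e=e_3^T(x-r)$ satisfies $\dot e(t_1)\ge\alpha T/4$, and $\ddot e\ge-\mu$ after $t_1$. Over the next $\alpha T/(4\mu)$ time units, $e$ increases by at least $\alpha^2T^2/(32\mu)>2B$. So $|e|>B$ at one end of this interval.

Return to the base thrust by the reversed ramp if necessary, wait one time unit, and repeat. This produces a single trajectory with $\limsup\|x-r\|\ge B$.

**Step 3: hidden turns.** Let $\delta\ge64\mu$. The idea of hiding sideways moves in the noise is due to Rote [8]. We apply it to a random walk of the thrust direction. Put

$$\rho=1-\mu,\quad S=1-g^2/\rho^2,\quad \beta=1-4\mu/S,\quad \alpha=\sqrt{8\mu},\quad T^2=\frac{\delta}{4\alpha}.$$

For small $\mu_0$, we have $S\ge c$ and $\beta\ge0.9$.

Let $\mathbf m_k$ be horizontal vectors of length $\sqrt S$, all equal for $k\le0$. For $k\ge1$, obtain $\mathbf m_k$ by rotating $\mathbf m_{k-1}$ about $e_3$ through $\pm\arccos\beta$. Then $\mathbf n_k=\mathbf m_k+(g/\rho)e_3$ is a unit vector, $\rho\mathbf n_k\in\mathcal U_1$, and $\|\mathbf n_k-\mathbf n_{k-1}\|=\alpha$.

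Define $r_0$ by $r_0(0)=\dot r_0(0)=0$ and $u[r_0]=\rho\mathbf n_k$ on $I_k=[kT,(k+1)T)$. Let $r=\Lambda_T*r_0$, with the triangular kernel of Appendix A. By convexity and (A4),

$$u[r]\in\mathcal U_1,\qquad \|r^{(4)}\|\le\frac{2\alpha}{T^2}=\frac{64\mu}\delta\le1,\qquad \|r-r_0\|\le\frac{T^2}6.$$

In particular $r\in\mathcal R$.

Let $r_0^{[k]}$ be the curve obtained by replacing every $\mathbf n_j$ with $j\ge k$ by $\mathbf n_{k-1}$. On $I_k$, set $x_d=\Lambda_T*r_0^{[k]}$. The curves $r_0$ and $r_0^{[k]}$ agree up to $kT$, and their accelerations differ by at most $2\alpha$ up to $(k+2)T$. Thus $\|x_d-r\|\le4\alpha T^2=\delta$. By causality, the thrust $u$ on $I_k$ depends only on the $\mathbf n_j$ with $j<k$.

Fix the signs up to some index $k_0$, and choose the later ones independently and uniformly. For $k\ge k_0+2$ and $j\in\{1,2\}$, the conditional mean of $\mathbf n_k$ given the walk up to $k-j$ is $\beta^j\mathbf m_{k-j}+(g/\rho)e_3$. Its norm is at most $1-\frac S2(1-\beta^{2j})$. Also, $\mathbf n_{k-1}^T\mathbf n_k=1-4\mu$.

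The error $e=x-r_0$ obeys $\ddot e=u[r_0]-u$. Using $S(1-\beta)=4\mu$, we obtain

$$\begin{aligned}
\mathbb E[\ddot e^T\mathbf n_k]&\ge-\mu+2\mu(1+\beta)\ge\mu&&\text{on }I_k,\\
\mathbb E[\ddot e^T\mathbf n_k]&\ge-5\mu+2\mu(1+\beta)(1+\beta^2)\ge\mu&&\text{on }I_{k-1}.
\end{aligned}$$

Integrate against $(T-|t-kT|)_+$, which turns $\ddot e$ into the second difference of $e$. Put $a_k=\mathbb E[e(kT)^T\mathbf m_{k-1}]$ and $a_k'=(g/\rho)\mathbb E[e(kT)^Te_3]$. Since $e(kT)$ depends only on the walk up to $k-1$, the result is

$$(a_{k+1}-2\beta a_k+\beta^2a_{k-1})+(a'_{k+1}-2a'_k+a'_{k-1})\ge\mu T^2. \tag{21}$$

Let $B=\mu T^2/(1-\beta)^2=S^2T^2/(16\mu)$. Suppose that $\|e(kT)\|\le B/2$ for all $k>k_0$ and all later signs. Average (21) over a long range of $k$. The boundary terms vanish in the limit, leaving $(1-\beta)^2B/2\ge\mu T^2$, which is false.

Every finite sign sequence therefore has a finite extension with $\|e(kT)\|>B/2$ at a later index. Iterating gives one infinite sequence for which, if $\mu_0$ is small,

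$$\limsup\|x-r\|\ge\frac B2-\frac{T^2}6\ge\frac B4\ge c\,\delta\mu^{-3/2}.\qquad∎$$

**Remark 3.** For small $\mu$, Theorems 2 and 3 determine the best ultimate position bound that can be guaranteed on $\mathcal R$, up to factors depending only on $g$ and $\underline u$:

| Noise level | Order of the best ultimate bound |
|---|---|
| $\delta\le\mu^2$ | $\delta$ |
| $\mu^2\le\delta\le c_0\mu$ | $\delta^{3/2}/\mu$ |
| $\delta\ge64\mu$ | $\delta/\mu^{3/2}$ |

The lower bounds use the absence of a speed limit in $\mathcal R$. Optimality refers to the thrust limit alone, and we do not claim that the moment bound of order $\mu^{-3}$ is necessary.

## 5 Conclusion

We have given a global geometric controller for trajectories in $\mathcal R$ of which only the position and heading are measured. Its inputs are bounded, and its errors vanish for exact measurements. For small thrust margins, its ultimate position bound has the optimal order at all noise levels outside the window $c_0\mu<\delta<64\mu$.

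The behavior inside that window remains open, as does the optimal bound under a prescribed moment limit. Our constants are conservative. The filter scales also tend to zero in the absence of noise, so a sampled implementation would need further analysis.

## References

1. Kumar Y, Roy SB, Sujit PB. Geometric tracking control of a multi-rotor UAV for partially known trajectories. arXiv:2311.07331; 2023.
2. Lee T, Leok M, McClamroch NH. Geometric tracking control of a quadrotor UAV on SE(3). *IEEE Conference on Decision and Control*; 2010.
3. Boss CJ, Srivastava V. A high-gain observer approach to robust trajectory estimation and tracking for a multi-rotor UAV. arXiv preprint; 2021.
4. Martins L, Cardeira C, Oliveira P. Robust global position and heading tracking on SE(3) via saturated hybrid feedback. arXiv:2603.18069; 2026.
5. Willebeek-LeMair IJ, Woolsey CA. Practical complete tracking through gimbaled unidirectional actuation with application to multirotor UAVs. arXiv:2610.31962; 2026.
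6. Levant A. Higher-order sliding modes, differentiation and output-feedback control. *Int J Control.* 2003;76.
7. Seeber R, Haimovich H. Deterministically optimal robust exact differentiators of arbitrary order. arXiv:2609.15564; 2026.
8. Rote G. Pursuit-evasion with imprecise target location. *ACM-SIAM Symposium on Discrete Algorithms*; 2003.
9. Klein K, Suri S. Trackability with imprecise localization. arXiv:1312.6573; 2013.
10. Sanfelice RG, Praly L. On the performance of high-gain observers with gain adaptation under measurement noise. *Automatica.* 2011;47.
11. Korobov VI. A general approach to the solution of the bounded control synthesis problem in a controllability problem. *Math USSR Sbornik.* 1980;37.
12. Garcia CE, Morari M. Internal model control. 1. A unifying review and some new results. *Ind Eng Chem Process Des Dev.* 1982;21.
13. Mayhew CG, Sanfelice RG, Teel AR. Quaternion-based hybrid control for robust global attitude tracking. *IEEE Trans Autom Control.* 2011;56.
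14. Cruz RL. A calculus for network delay, Part I. *IEEE Trans Inf Theory.* 1991;37.

## Appendix A: Preliminaries on Scales, Projections and Interpolation

**Lemma A.** Let $\dot\tau=\theta-k\tanh\tau$, with $\tau>0$, $\theta\ge0$ and $0<k\le1$. Fix $\tau_*>0$ and $K\ge1$, and put $\lambda=\max(\tau,\tau_*)$. Let $U\ge0$ be locally absolutely continuous. Suppose that a.e. from time $T$ on:

(i) if $\tau>\tau_*$ and $U\le1$, then $\theta=0$;

(ii) if $\tau>\tau_*$ and $U>1$, then $\tau\dot U\le-\theta U/4$;

(iii) if $\tau\le\tau_*$ and $U>1$, then $\tau_*\dot U\le-U/K+K(1+\theta)$.

Then $\lambda/\tau_*$ and $U$ are bounded in terms of $K$ and their values at $T$. After a delay depending only on $k,K,\tau_*$ and bounds on those values, both are at most a constant depending only on $K$. There is no delay if $\tau(T)=\tau_*$ and $U(T)=0$.

*Proof.* Consider the sum of nonnegative terms

$$W=\tfrac14\ln\frac\lambda{\tau_*}+\ln\max(U,1)+\frac{1-\tau/\lambda}{4K},$$

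and put $W_0=1+\ln(4K^2)$. Where $\tau>\tau_*$, conditions (i) and (ii) give $\dot W\le-k\tanh\tau/(4\tau)$. Where $\tau\le\tau_*$ and $W\ge W_0$, we have $U\ge4K^2$, so (iii) gives

$$\tau_*\dot W\le-\frac1K+\frac{1+\theta}{4K}-\frac{\theta-1}{4K}=-\frac1{2K}.$$

Thus $W\le\max(W(T),W_0)$. This bounds $\tau$ from above, and hence $\tanh\tau/\tau$ from below. So $W$ falls at a definite rate until $W\le W_0$, and it remains there. In the last case of the statement, $W(T)=0$. ∎

**Projections.** Let $N(a)=a-\Pi a$ and $D(a)=\|N(a)\|$. The distance $D$ to $\mathcal A$ is convex, and $\nabla(D^2/2)=N$. Therefore

$$N(a)^T(a'-a)\le D(a)\big(D(a')-D(a)\big). \tag{A1}$$

If $a'+\frac\mu4\mathbb B\subset\mathcal A$ and $D(a)>0$, we may apply (A1) at $a'+\frac\mu4N(a)/D(a)$. This gives

$$N(a)^T(a'-a)\le-D(a)^2-\tfrac\mu4D(a), \tag{A2}$$

which is trivial when $D(a)=0$. Finally,

$$\|a-\Pi(a+\eta)\|^2\le D(a)^2+\|\eta\|^2. \tag{A3}$$

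To see this, put $a_1=\Pi(a+\eta)$ and $j=\Pi a-a_1$. The projection inequality $(a+\eta-a_1)^Tj\le0$ gives

$$D(a)^2=\|a-a_1-j\|^2\ge\|a-a_1\|^2-2\|\eta\|\|j\|+\|j\|^2\ge\|a-a_1\|^2-\|\eta\|^2.$$

**Smoothing and interpolation.** The kernel $\Lambda_T(s)=(T-|s|)_+/T^2$ is even, with unit mass and second moment $T^2/6$. Hence

$$(\Lambda_T*z)''(t)=\frac{z(t+T)-2z(t)+z(t-T)}{T^2},\qquad \|\Lambda_T*z-z\|\le\frac{T^2}{12}\sup\|\ddot z\|. \tag{A4}$$

We also use the classical Landau–Kolmogorov inequality. For a bounded function on a half-line with bounded fourth derivative,

$$\sup\|e^{(i)}\|\le C\,(\sup\|e\|)^{1-i/4}\,(\sup\|e^{(4)}\|)^{i/4},\qquad i=1,2,3. \tag{A5}$$

## Appendix B: Proof of Lemmas

### B.1 Lemma 1

Let $A$ be the $n\times n$ upper shift matrix and $\Gamma=\operatorname{diag}(n,\dots,1)$. Let $B_0,B_1$ be the first and last coordinate vectors. For vector-valued signals, these matrices act blockwise.

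Put $\omega=(1+s)^{-2n}$. Since $\phi'=-A^T\phi$ and $\Gamma\phi=n\phi-s\phi'$, integration by parts gives

$$A^TP+PA=B_0B_0^T+\int_0^\infty\omega'\phi\phi^Tds,$$

$$\Gamma P+P\Gamma=\int_0^\infty\Big(2n+1-\frac{2ns}{1+s}\Big)\omega\phi\phi^Tds.$$

With $A_o=A-lB_0^T$, it follows that

$$A_o^TP+PA_o<0,\qquad P\le\Gamma P+P\Gamma\le(2n+1)P. \tag{B1}$$

Let $\Xi$ reverse the order of the coordinates, and put $A_c=\Xi A_o^T\Xi=A-B_1(\Xi l)^T$ and $Q=\Xi P^{-1}\Xi$. Multiply (B1) on both sides by $P^{-1}$, conjugate by $\Xi$, and use $\Xi\Gamma\Xi=(n+1)I-\Gamma$. This shows that (B1) also holds for $(A_c,Q)$.

Below, $a$ and $K$ are positive constants that depend only on $n$, and not on $\kappa\ge2$. Write $\theta=\kappa(\|\nu\|-1)_+$.

*The output.* Put $\chi_i=(w^{(i)}-p_i)/(\kappa h\tau^{n-i})$. Then

$$\tau\dot\chi=A_c\chi-l\operatorname{sat}(\nu)-\dot\tau\Gamma\chi,\qquad \chi(0)=0.$$

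Since $\dot\tau\ge-1/\kappa$, the norm $X=(\chi^TQ\chi)^{1/2}$ satisfies $\tau\dot X\le-(a-K/\kappa)X+K$. For large $\kappa$, it is bounded by a constant. Hence

$$\|w^{(n)}\|\le C_nh,\qquad \|w^{(i)}-p_i\|\le C_nh\tau^{n-i}. \tag{B2}$$

*The observer.* Suppose the hypotheses of (b) hold from time $T$. Put

$$\tau_*=(\delta/h)^{1/n},\quad \lambda=\max(\tau,\tau_*),\quad \zeta_i=\frac{z^{(i)}-p_i}{\kappa h\lambda^{n-i}},\quad \eta=\frac{q-z}{\kappa h\lambda^n}.$$

Then $\|\eta\|\le1/\kappa$. Let $U$ be a fixed multiple of $(\zeta^TP\zeta)^{1/2}$ such that $\|\zeta_0\|\le U/2$. We verify the conditions of Lemma A.

Where $\tau>\tau_*$, we have $\nu=\zeta_0+\eta$, which gives (i). Moreover,

$$\tau\dot\zeta=A_o\zeta+l\big(\nu-\operatorname{sat}(\nu)-\eta\big)+B_1\frac{z^{(n)}}{\kappa h}-\dot\tau\Gamma\zeta.$$

Because $\|\nu-\operatorname{sat}(\nu)\|=\theta/\kappa$, (B1) yields

$$\tau\dot U\le-aU-\tfrac12\theta U+\frac K\kappa(U+\theta+1).$$

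This gives (ii) for large $\kappa$.

Where $\tau\le\tau_*$, the vector $\tau_*\dot\zeta-A\zeta$ has norm at most $\|l\|+1$, and $\|\zeta_0\|\le\|\nu\|+1/\kappa\le2+\theta$. Hence $\|\tau_*\dot\zeta-A_o\zeta\|\le K(1+\theta)$, which gives (iii).

Apply Lemma A first with $z=0$, on a finite interval where $q$ is bounded. Together with (B2), this proves (a) and bounds the states at time $T$ uniformly. The derivatives of $z$ at $T$ are also uniformly bounded, since $z$ and $z^{(n)}$ are bounded on $[T,T+1]$.

A second application of Lemma A shows that $U$ and $\lambda/\tau_*$ are eventually bounded by constants depending only on $n$. With (B2), this proves (b). The case without delay proves (c). ∎

### B.2 Lemma 2

Let $e=x_1-z$. By Lemma 1, eventually $\|e^{(i)}\|\le C\delta^{1-i/4}$ for $0\le i\le4$. Thus $\|u_1-u[z]\|\le C\sqrt\delta$, and $\dot u_1,\ddot u_1$ are bounded by $C$. For small $c_0$, we have $e_3^Tu_1\ge\underline u$. Then $\mathbf n=u_1/\|u_1\|$, and $\|\dot{\mathbf n}\|+\|\ddot{\mathbf n}\|\le C$.

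Since $u_1=u[z]-\ddot e$,

$$\|u_1\|=\mathbf n^Tu_1\le1-\mu-\frac d{dt}\big(\mathbf n^T\dot e-\dot{\mathbf n}^Te\big)-\ddot{\mathbf n}^Te.$$

The last term has magnitude at most $C\delta$, which is at most $\mu/16$ for small $c_0$. On every sufficiently late interval, therefore,

$$\int_{t_1}^{t_2}(\|u_1\|-\ell)\,dt\le C\delta^{3/4}-\frac\mu{16}(t_2-t_1). \tag{B3}$$

We now use the standard backlog argument for queues [14]. While $b>0$, we have $\dot b\le\|u_1\|-\ell$. By (B3), $b$ reaches zero within a uniform time. Afterwards, integrating from its most recent zero gives $b\le C\delta^{3/4}$. This proves the bound on $\dot x_2-\dot z=\dot e+b\mathbf n$.

For small $c_0$, it also gives $b<\mu^{3/4}$, so the upper limit of the integrator is inactive. Then a.e. either $\|u_1\|-\dot b=\ell$, or $\dot b=0$ and $\|u_1\|\le\ell$. In both cases,

$$\min(\ell,\|u_1\|)\le\|u_1\|-\dot b\le\ell.$$

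We have $u[x_2]=(\|u_1\|-\dot b)\mathbf n-b\dot{\mathbf n}$, and these two terms are orthogonal. For small $c_0$ it follows that

$$\|u[x_2]\|^2\le\ell^2+C\delta^{3/2}\le(1-\tfrac34\mu)^2,$$

$$e_3^Tu[x_2]\ge e_3^Tu_1-(\|u_1\|-\ell)_+-Cb\ge2\underline u-C\sqrt\delta\ge\tfrac74\underline u.\qquad∎$$

### B.3 Lemma 3

Let the hypotheses hold from time $T$. Put $\tau_*=50\epsilon$, $\lambda=\max(\tau,\tau_*)$, $k=\mu/4000$ and $\theta=(\|x_2-p\|/\tau^2-4)_+$.

To isolate the noise, define

$$\dot\zeta=\frac2\lambda(\eta_1-\zeta)-\dot\eta_2,\qquad \zeta(T)=0.$$

We claim that $\|\zeta\|\le\sqrt\mu(\epsilon^2+\epsilon\lambda)$. Indeed, wherever this fails, $\frac d{dt}\|\zeta\|\le-\sqrt\mu\,\epsilon\le\sqrt\mu\,\epsilon\dot\lambda$, so the excess cannot grow. Consequently, $\eta=(\eta_1-\zeta)/\lambda^2$ satisfies $\|\eta\|\le\sqrt\mu/25$.

Define

$$\xi_1=\frac{z+\eta_2+\zeta-p}{\lambda^2},\quad \xi_2=\frac{\dot z-v_e}\lambda-\xi_1,\quad D_i=D(\xi_i),\quad U=(D_1^2+D_2^2)^{1/2}.$$

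Then $(x_2-p)/\lambda^2=\xi_1+\eta$. The set $\mathcal A$ contains 0 and has diameter at most 2, so

$$D_i\le\|\xi_i\|\le D_i+2,\qquad \|\xi_1-\xi_2\|\le D_1+D_2+2.$$

By (3), we also have $\ddot z+\frac\mu4\mathbb B\subset\mathcal A$. We verify the conditions of Lemma A.

*Case $\tau>\tau_*$.* If $U\le1$, then $\|\xi_1+\eta\|\le4$, which gives (i). Differentiation yields

$$\begin{aligned}
\tau\dot\xi_1&=\xi_2-\xi_1-2\dot\tau\xi_1,\\
\tau\dot\xi_2&=(\ddot z-\xi_2)+\big(\xi_1-\Pi(\xi_1+\eta)\big)+\dot\tau(\xi_1-\xi_2).
\end{aligned}$$

Take inner products with $N(\xi_1)$ and $N(\xi_2)$, and use (A1)–(A3):

$$\begin{aligned}
\tau U\dot U\le{}&-(D_1-D_2)^2-\tfrac\mu4D_2+D_2\Big(\sqrt{D_1^2+\|\eta\|^2}-D_1\Big)\\
&-\theta(2D_1^2-D_1D_2+D_2^2)+k\big[2D_1(D_1+2)+D_2(D_1+D_2+2)\big].
\end{aligned}$$

Writing $D_2\le|D_1-D_2|+D_1$, we bound the third term by

$$|D_1-D_2|\,\|\eta\|+\tfrac12\|\eta\|^2\le\tfrac12(D_1-D_2)^2+\|\eta\|^2.$$

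For $U>1$, the square bracket is at most $7U^2$. Hence

$$\tau U\dot U\le-Z-\tfrac14\theta U^2+(\|\eta\|^2+7k)U^2,\qquad Z=\tfrac12(D_1-D_2)^2+\tfrac\mu4D_2+\tfrac14\theta U^2.$$

In each of the following cases, $Z\ge\mu U^2/240$.

- If one $D_i$ is at least twice the other, then $(D_1-D_2)^2\ge U^2/5$.
- If $D_1\ge6$, then $\theta\ge1$.
- Otherwise $D_1<2D_2$ and $D_2<12$, so $U^2\le5D_2^2\le60D_2$.

Since $\|\eta\|^2+7k\le\mu/625+7\mu/4000<\mu/240$, condition (ii) holds.

*Case $\tau\le\tau_*$.* Here

$$\tau_*\dot\xi_1=\xi_1+\xi_2+2\eta-\frac{2(x_2-p)}{\tau\tau_*},\qquad \tau_*(\dot\xi_1+\dot\xi_2)=\ddot z-\dot v_e.$$

We have $\|x_2-p\|\le(4+\theta)\tau^2$, $\|\xi_1\|\le5+\theta$ and $\|\ddot z-\dot v_e\|\le2$. Up to terms of norm at most $C(1+\theta)$, therefore, $\tau_*\dot\xi_1=\xi_2-\xi_1$ and $\tau_*\dot\xi_2=-\xi_2$. By (A1),

$$\tau_*U\dot U\le-\tfrac12U^2+C(1+\theta)U,$$

which gives (iii).

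Apply Lemma A with $z=\eta_2=0$ and a large $\epsilon$. This bounds the states on finite intervals, and in particular at $T$. For the given decomposition, $\dot z(T)$ is uniformly bounded, because $z+\eta_2$, $\dot\eta_2$ and $\ddot z$ are bounded on $[T,T+1]$. Lemma A then shows that eventually $U\le C$ and $\lambda\le C\tau_*$, with $C$ independent of $k$. Hence

$$\|\dot z-v_e\|=\lambda\|\xi_1+\xi_2\|\le C\epsilon.\qquad∎$$

### B.4 Lemma 4

By (7), $u[x_e]\in\mathcal U_{1/2}$. Lemma 1(a) and (3) then give $u[x_3]\in\mathcal U_{1/4}$. This remains true when $x_3$ is extended by zero to negative times.

The kernel of $G_a$ is $sa^{-2}e^{-s/a}$ for $s\ge0$. It is nonnegative, with unit mass, first moment $2a$ and second moment $6a^2$. By convexity, $u[G_ax_3]\in\mathcal U_{1/4}$. Hence

$$u[x_4]\in\mathcal U_{1/4}+2\gamma\mathbb B\subset\mathcal U_{1/8}.$$

The kernel $K$ with $x_4=K*x_3$ has unit mass and zero first moment, and

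$$\int s^2|K|\,ds\le6\gamma(1+\gamma)(1+2\gamma)\sigma^2\le8\gamma\sigma^2.$$

Since $\|\ddot x_3\|\le2$, Taylor's formula gives $\|x_3-x_4\|\le8\gamma\sigma^2\le3\tau_0^4$. Apply Lemma 1(c) with $z=0$ to $w=x_c-x_4$. It yields $\|\ddot w\|\le3C_4\tau_0^2=\mu/8$, so $u[x_c]\in\mathcal U_0$.

By Lemma 1(a) and (c), $w^{(3)}$ and $w^{(4)}$ are bounded by $C$. Writing $G_a$ as two first-order lags gives $\|(G_ax_3)^{(3)}\|\le4/a$ and $\|(G_ax_3)^{(4)}\|\le8/a^2$. Both time constants in (9) are at least $\gamma\sigma=c\mu^{3/2}$. This proves the bounds on $x_c^{(3)}$ and $x_c^{(4)}$.

Finally, Lemma 1(a) gives $|\dot\psi_1|\le C_1h_5$ and $|\ddot\psi_c|\le C_2h_6$. Let $L=2C_1h_5/h_6$, extend $\psi_1$ by zero to negative times, and put $z(t)=L^{-1}\int_{t-L}^t\psi_1\,ds$. Then

$$z(0)=\dot z(0)=0,\qquad |\dot z|\le C_1h_5,\qquad |\ddot z|\le h_6,\qquad |z-\psi_1|\le h_6L^2.$$

Lemma 1(c) gives $|\dot\psi_c|\le C_1h_5+C_2h_6L\le Ch_5$. ∎
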